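\documentclass[11pt]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{fullpage}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eqdef}{\overset{\text{def}}{=}}
\newcommand{\E}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\B}{\mathcal{B}}
\newcommand{\df}{\delta_f}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\title{Stochastic Block BFGS with Secant Steps:\\ An Accelerated Rate in the Best Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gower, Goldfarb and Richt\'arik proved that their stochastic block BFGS method converges linearly on an average of $n$ smooth, strongly convex functions on $\R^d$. Their guarantee needs an inner loop whose length is exponential in the memory. We correct the step so that it satisfies the secant equation of the subsampled function, and we add momentum. Under the same assumption, the new method converges with rate $1/2$ using $O(n+\sqrt{n\chi})$ component gradients per outer iteration, plus evaluations of one random component. These extra evaluations do not change the order of the cost when $n\geq d^2\log^2(2d\chi)$. Here $\chi$ is the smallest condition number of the problem over all norms, and the method does not need to know which norm attains it. The constant $\chi$ is affine invariant and never exceeds the usual condition number. It can be smaller, by a factor of order $d$, than the condition number left by the best fixed preconditioner.
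\end{abstract}

\section{Introduction}

We give a stochastic variable-metric method, together with a global convergence rate, for the finite-sum problem
\begin{equation}\label{eq:prob}
\min_{x\in\R^d} f(x)\eqdef\frac1n\sum_{i=1}^n f_i(x).
\end{equation}
The components are twice differentiable, with Hessians between $\lambda I$ and $\Lambda I$, and $\kappa\eqdef\Lambda/\lambda$. Our main interest is in ill-conditioned problems with many more components than variables. For a set or list $S$ of indices, $f_S$ denotes the average of the corresponding components.

The stochastic block BFGS method of Gower, Goldfarb and Richt\'arik~\cite{GGR} takes the steps
\begin{equation}\label{eq:old}
x_{t+1}=x_t-\eta H_tg_t .
\end{equation}
Here $g_t$ is the SVRG gradient estimate~\cite{JZ}, and $H_t$ is assembled from the last $M$ sketches of subsampled Hessians $\nabla^2f_T$. Their main theorem gives linear convergence when the inner loop has length at least of order $\kappa^2(\Gamma/\gamma)^2$, where $\gamma I\preceq H_t\preceq\Gamma I$. With their estimates of $\gamma$ and $\Gamma$, this length is at least $\kappa^{2M+2}$. SVRG, which uses no curvature, needs length of order $\kappa$.

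A method that learns curvature should not have to pay for the difference in curvature between two \emph{different} directions. We therefore measure difficulty by the \emph{directional condition number}
\begin{equation}\label{eq:chi}
\chi\eqdef\sup_{e\neq0}\ \frac{\sup_{i,x}\,e^\top\nabla^2f_i(x)e}{\inf_{T,y}\,e^\top\nabla^2f_T(y)e},
\end{equation}
where $T$ ranges over the curvature subsamples that the method can draw. By default, $T$ is a single uniformly random index. Linear changes of variables leave $\chi$ unchanged. Hence, if $\kappa_*$ is the infimum of $\kappa$ over all such changes, then
\[
\chi\leq\kappa_*\leq\kappa .
\]

To obtain a rate that depends only on $\chi$, we replace~\eqref{eq:old} by a step from $z$ to $z^+$ that approximately satisfies
\begin{equation}\label{eq:secant}
\nabla f_T(z^+)-\nabla f_T(z)=-\eta g .
\end{equation}
In other words, the metric must satisfy the secant equation of $f_T$ along the step that it produces. We call this a \emph{secant step}. If $f_T$ is quadratic, it is the step~\eqref{eq:old} with the ideal metric $(\nabla^2f_T)^{-1}$. In general we compute it by repeatedly correcting a block BFGS step, and the corrections use only the components in $T$.

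\subsection{Contributions}

\paragraph{(a) An accelerated rate in terms of $\chi$.}
Under the assumption of~\cite{GGR} and no other, our method converges linearly from every starting point. An inner loop of length $O(\sqrt\chi)$ gives the rate $1/2$ (Theorem~\ref{thm:main}). The stepsize and the rate do not depend on the memory, the block size or the sketches. The quality of the metric affects only the work done on $f_T$.

\paragraph{(b) Total complexity.}
Counting that work too, a relative error $\epsilon$ is reached after
\begin{equation}\label{eq:total}
O\Big(\big(n+d+\sqrt{n\chi}+\sqrt\chi\,\min\{\chi,d\}\log(2d\chi)\big)\log(2\chi/\epsilon)\Big)
\end{equation}
evaluations of component values, gradients and Hessian-vector products (Corollary~\ref{cor:cost}). For $n\geq d^2\log^2(2d\chi)$ this is
\begin{equation}\label{eq:clean}
O\big((n+\sqrt{n\chi})\log(2\chi/\epsilon)\big).
\end{equation}
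If proximal maps of the components are available, then~\eqref{eq:clean} holds for all $n$ and $d$.

\paragraph{(c) A gain over every fixed preconditioner.}
There are problems with $\kappa_*\geq d\chi/4$ (Proposition~\ref{prop:gap}). Thus~\eqref{eq:clean} does not follow by applying the known Euclidean bounds in well-chosen coordinates, even if the best coordinates are supplied for free.

\paragraph{(d) The method has to be changed.}
With a stepsize chosen from $\lambda$ and $\Lambda$, the method of~\cite{GGR} needs $\Omega(\chi^2)$ inner iterations per halving of the error, already in dimension one (Proposition~\ref{prop:old}). No sharper analysis of that method can give our rate.

\subsection{Background and Related Work}

Linear convergence of stochastic L-BFGS with variance reduction was first shown in~\cite{MNJ}. Zhao, Haskell and Tan~\cite{ZHT} improved the analyses of~\cite{MNJ,GGR}, but their bound is still exponential in $M$. The best dimension-free guarantee in terms of $\kappa$ is that of accelerated methods such as Katyusha~\cite{AZ}. Table~\ref{tab:rates} collects these results. Cutting-plane methods~\cite{Vaidya} applied to $f$ give a bound of a different kind, of order $nd$ up to logarithms.

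\begin{table}[ht]\centering
\begin{tabular}{|l|l|}
\hline
Method & Order of the guaranteed cost\\
\hline
Stochastic block BFGS~\cite{GGR} & $n+\kappa^{2M+2}$ or more\\
Stochastic L-BFGS~\cite{ZHT} & $n+M\kappa^{M+2}$\\
SVRG~\cite{JZ} & $n+\kappa$\\
Katyusha~\cite{AZ} & $n+\sqrt{n\kappa}$\\
Katyusha, given the best preconditioner & $n+\sqrt{n\kappa_*}$\\
This paper, for $n\geq d^2\log^2(2d\chi)$ & $n+\sqrt{n\chi}$\\
\hline
\end{tabular}
\caption{Component evaluations per halving of the error bound.}
\label{tab:rates}
\end{table}

For $\kappa\gg n$ and small $\epsilon$, lower bounds of order $n+\sqrt{n\kappa}\log(1/\epsilon)$ are known in two models: randomized methods with gradient and proximal oracles in high dimension~\cite{WS}, and a structured class of second-order methods~\cite{AS}. Since $\chi\leq\kappa$, the term $\sqrt{n\chi}$ cannot be replaced in those models by a smaller function of $n$ and $\chi$.

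Several papers prove that curvature helps. Fixed preconditioners are studied in~\cite{LFY}, sketched ones in~\cite{PROMISE}, and scalings learned online in~\cite{ZGYU}. Derezi\'nski~\cite{Der} proves fast local rates when $f$ is self-concordant or has a Lipschitz Hessian. For one function, \eqref{eq:chi} is a global form of the Hessian stability constant of Karimireddy, Stich and Jaggi~\cite{KSJ}, who bound the number of damped Newton steps by $O(\chi^2\log(1/\epsilon))$. Choosing a norm to make an accelerated bound affine invariant is the subject of~\cite{DGJ}.

Using a subsampled objective as a mirror map, as~\eqref{eq:secant} does, is known as statistical preconditioning~\cite{DANE,SPAG,DEH}. The algorithm closest to ours is that of Wang and Zhang~\cite{WZ}, who combine a subsampled subproblem with variance reduction and analyze it for quadratics. The nonquadratic analyses in~\cite{SPAG,DEH} fix the mirror map. They pay for both an upper and a lower bound on $f$ relative to it, and the ratio of these bounds can be of order $\chi^2$. They also pay for the variation of its Hessian.

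Our inner loop follows Katyusha~\cite{AZ} in the loopless form of~\cite{KHR}. Versions with a given mirror map appear in~\cite{AZ,LLZ}. The new ingredient is to \emph{redraw} the mirror map at each restart. Its Bregman divergence is then an unbiased estimate of that of $f$, so no lower bound on $f$ relative to $f_T$ is needed. We make the restarts contract by centering the next mirror map at a random query point of the previous loop.

\section{Block BFGS Update and Secant Step}

The curvature subsample $T\subseteq[n]\eqdef\{1,\dots,n\}$ has size $\tau$. It may have any distribution under which all indices are equally likely to be included, so that
\begin{equation}\label{eq:unbiased}
\E{f_T}=f .
\end{equation}
Below, $T$ always denotes a set in the support of this distribution.

Fix $T$ and a point $v$, and let $G=\nabla^2f_T(v)$. Starting from $H_0=\Lambda^{-1}I$, we apply $M\geq0$ block BFGS updates~\cite{GGR} with the same matrix $G$:
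\begin{equation}\label{eq:bfgs}
H_j=V_jH_{j-1}V_j^\top+D_j\Delta_jD_j^\top,\qquad j=1,\dots,M,
\end{equation}
where $Y_j=GD_j$, $\Delta_j=(D_j^\top Y_j)^{-1}$ and $V_j=I-D_j\Delta_jY_j^\top$. The sketch $D_j$ is any matrix of full column rank with at most $q$ columns. Products with $H\eqdef H_M$ can be formed by the two-loop recursion of~\cite{GGR}.

One choice of sketches has a special role. Partition $[d]$ into sets $C_1,\dots,C_M$ of size at most $q$, put $L_0=H_0^{1/2}$, and let
\begin{equation}\label{eq:sweep}
D_j=L_{j-1}I_{:C_j},\qquad L_j=V_jL_{j-1}+D_j\Delta_j^{1/2}I_{C_j:}.
\end{equation}
This is the self-conditioning sketch of~\cite{GGR} with each coordinate used once. We call it a \emph{sweep}. It costs $d$ Hessian-vector products of $f_T$.

For a differentiable function $h$, write
\[
\B_h(x,y)\eqdef h(x)-h(y)-\nabla h(y)^\top(x-y).
\]
The solution of~\eqref{eq:secant} is the minimizer of
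\[
\phi(x)\eqdef\eta g^\top x+\B_{f_T}(x,z).
\]
We say that $z^+$ is a \emph{$\zeta$-accurate secant step} from $z$ along $g$ if
\begin{equation}\label{eq:acc}
\phi(z^+)-\min\phi\leq\zeta\,\big(\phi(z)-\min\phi\big).
\end{equation}

\section{Stochastic Block BFGS Method with Secant Steps}

Algorithm~\ref{alg:main} carries two points between outer iterations: the approximate solution $w_k$, and the point $v_k$ from which the secant steps start. In the inner loop, $x_t$ is the query point and $u_t$ is the point at which the full gradient is known.

\begin{algorithm}[ht]
\begin{algorithmic}
\STATE {\bf inputs:} $w_0\in\R^d$, stepsize $\eta$, batch size $s$, probability $p$, loop length $m$, accuracy $\zeta$
\STATE Set $v_0=w_0$
\FOR{$k=0,1,2,\dots$}
\STATE Draw a new subsample $T$ and build $H$ by~\eqref{eq:bfgs} with $G=\nabla^2f_T(v_k)$
\STATE Set $y_0=u_0=w_k$ and $z_0=v_k$, and compute $\nabla f(u_0)$
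\FOR{$t=0,\dots,m-1$}
\STATE $x_t=\eta z_t+pu_t+(1-\eta-p)y_t$
\STATE Draw a list $S_t$ of $s$ independent uniform indices
\STATE $g_t=\nabla f_{S_t}(x_t)-\nabla f_{S_t}(u_t)+\nabla f(u_t)$
\STATE Let $z_{t+1}$ be a $\zeta$-accurate secant step from $z_t$ along $g_t$ (Section~\ref{sec:step})
\STATE $y_{t+1}=x_t+\eta(z_{t+1}-z_t)$
\STATE With probability $p$, set $u_{t+1}=y_t$ and compute $\nabla f(u_{t+1})$; otherwise set $u_{t+1}=u_t$
\ENDFOR
\STATE Draw $t$ uniformly from $\{0,\dots,m-1\}$ and set $w_{k+1}=y_t$, $v_{k+1}=x_t$
\ENDFOR
\end{algorithmic}
\caption{Stochastic Block BFGS with Secant Steps (all draws are independent)}
\label{alg:main}
\end{algorithm}

\subsection{Computing the Secant Step}\label{sec:step}

We give three ways to achieve~\eqref{eq:acc}.

\paragraph{(a) Corrections in the block BFGS metric.}
Suppose that $\mu H^{-1}\preceq\nabla^2f_T(x)\preceq\nu H^{-1}$ for all $x$. Starting from $a_0=b_0=z$, iterate
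\begin{align*}
a_{j+1}&=b_j-\nu^{-1}H\big(\eta g+\nabla f_T(b_j)-\nabla f_T(z)\big),\\
b_{j+1}&=a_{j+1}+\frac{\sqrt\nu-\sqrt\mu}{\sqrt\nu+\sqrt\mu}\,(a_{j+1}-a_j).
\end{align*}
The first iterate is a step of the form~\eqref{eq:old}, and the later ones correct it. This is Nesterov's method for $\phi$ in the inner product given by $H^{-1}$. By~\cite[Section 2.2]{Nes},
\[
\phi(a_j)-\min\phi\leq2\big(1-\sqrt{\mu/\nu}\big)^j\big(\phi(z)-\min\phi\big).
\]
Thus $\lceil\sqrt{\nu/\mu}\,\log(2/\zeta)\rceil$ gradients of $f_T$ suffice.

\paragraph{(b) Cutting planes in the block BFGS ellipsoid.}
Vaidya's method~\cite{Vaidya} (see also~\cite[Section 2.3]{Bub}) minimizes a convex function on an ellipsoid to within $\epsilon'$ times its range there. It uses $O(d\log(2d/\epsilon'))$ values and gradients, and polynomially many arithmetic operations.

Let $\mu,\nu$ be as in (a), and let $\sigma^2=\eta^2g^\top Hg$. If $\sigma=0$, return $z$. Otherwise, since $\nabla\phi(z)=\eta g$, the minimizer of $\phi$ lies in the ellipsoid
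\[
(x-z)^\top H^{-1}(x-z)\leq\sigma^2/\mu^2 .
\]
The range of $\phi$ on this ellipsoid is at most $2\nu\sigma^2/\mu^2$, while $\phi(z)-\min\phi\geq\sigma^2/(2\nu)$. So $\epsilon'=\zeta\mu^2/(4\nu^2)$ gives~\eqref{eq:acc}, after $O(d\log(2d\nu/(\mu\zeta)))$ evaluations of $f_T$.

\paragraph{(c) One proximal step.}
If the proximal map of $f_T$ is available, let $z^+$ minimize $\phi(x)+\frac{\zeta\lambda}{2}\norm{x-z}_2^2$. This takes one gradient and one proximal call, and $H$ is not needed. Comparing with the minimizer $\bar z$ of $\phi$ gives
\[
\phi(z^+)-\phi(\bar z)\leq\frac{\zeta\lambda}{2}\norm{\bar z-z}_2^2\leq\zeta\big(\phi(z)-\phi(\bar z)\big).
\]

\section{Convergence}

We work under the hypothesis of the main theorem of~\cite{GGR}.

\begin{assumption}\label{ass}
For some $0<\lambda\leq\Lambda$, we have $\lambda I\preceq\nabla^2f_S(x)\preceq\Lambda I$ for every nonempty $S\subseteq[n]$ and every $x\in\R^d$.
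\end{assumption}

Let $w_*$ be the minimizer of $f$, and put $\df(x)\eqdef f(x)-f(w_*)$. Let $\omega$ be the smallest number such that $\nabla^2f_T(x)\preceq\omega\nabla^2f_T(y)$ for all $T,x,y$. Then
\[
1\leq\omega\leq\chi\leq\kappa,
\]
and $\omega=1$ for quadratic components. The results of this section remain valid if $\omega$ and $\chi$ are replaced by upper bounds with $\omega\leq\chi$.

We use four lemmas, which are proved in Sections~\ref{sec:p1}--\ref{sec:p4}. The first concerns the metric. Both of its parts are forms of known properties of BFGS updates with a fixed matrix; see~\cite{GST}.

\begin{lemma}\label{lem:metric}
For any sketches and any $M$, the updates~\eqref{eq:bfgs} give $\kappa^{-1}G^{-1}\preceq H\preceq G^{-1}$. A sweep gives $H=G^{-1}$, whatever the positive definite matrix $H_0$.
\end{lemma}

The second provides the norm in which we argue. The algorithm never evaluates it.

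\begin{lemma}\label{lem:norm}
There is a norm $\norm{\cdot}$ on $\R^d$, with dual norm $\norm{\cdot}_*$, such that for all $x,y$,
\begin{equation}\label{eq:lower}
\B_h(x,y)\geq\tfrac12\norm{x-y}^2\qquad\text{if $h=f_T$ or $h=f$},
\end{equation}
and, if $h$ is any average of components,
\begin{equation}\label{eq:upper}
\frac1{2\chi}\norm{\nabla h(x)-\nabla h(y)}_*^2\leq\B_h(x,y)\leq\frac\chi2\norm{x-y}^2 .
\end{equation}
\end{lemma}

Conversely, if all components are $\Lambda'$-smooth and $\lambda'$-strongly convex in some norm, then~\eqref{eq:chi} gives $\chi\leq\Lambda'/\lambda'$. So for $\tau=1$, the number $\chi$ is exactly the best condition number over all norms.

In a non-Euclidean norm, averaging $s$ independent vectors need not divide their variance by $s$. The third lemma recovers this factor by measuring the noise with $f_T$ itself.

\begin{lemma}\label{lem:noise}
Fix $h=f_T$ and $x,u,z\in\R^d$. Let $S$ be a list of $s$ independent uniform indices, and let $\xi=\nabla f_S(x)-\nabla f_S(u)+\nabla f(u)-\nabla f(x)$. Then
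\[
\E{\sup_{z'}\Big\{-\eta\xi^\top(z'-z)-\tfrac12\B_h(z',z)\Big\}}\leq\frac{8\eta^2\chi}{s}\,\B_f(u,x).
\]
\end{lemma}

The fourth controls the error made in solving~\eqref{eq:secant}.

\begin{lemma}\label{lem:step}
Let $h=f_T$ and $\zeta\leq1/(32m\chi^2)$. If $z^+$ is a $\zeta$-accurate secant step from $z$ along $g$, then
\[
\eta g^\top(z^+-w_*)\leq\B_h(w_*,z)-\Big(1-\frac1{2m}\Big)\B_h(w_*,z^+)-\frac34\B_h(z^+,z).
\]
\end{lemma}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, and run Algorithm~\ref{alg:main} with
\[
0<\eta\leq\frac1{2\sqrt\chi},\qquad\frac{8\eta^2\chi}{s}\leq p\leq\frac12,\qquad\zeta\leq\frac1{32m\chi^2}.
\]
Then, for every $w_0$ and every $k\geq0$,
\[
\E{f(w_k)-f(w_*)}\leq\rho^k\,\nabla f(w_0)^\top(w_0-w_*)\leq2\sqrt\chi\,\rho^k\big(f(w_0)-f(w_*)\big),
\qquad\rho=\frac4{\eta m}.
\]
In particular, $\rho\leq1/2$ for
\begin{equation}\label{eq:params}
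\eta=\frac1{2\sqrt\chi},\quad m=\lceil16\sqrt\chi\,\rceil,\quad s=4\lceil\sqrt n\,\rceil,\quad p=\frac2s,\quad\zeta=\frac1{32m\chi^2}.
\end{equation}
\end{theorem}

\begin{proof}
Define
\[
\Psi(w,v)\eqdef\df(w)+\B_f(w_*,v).
\]
We show that an outer iteration multiplies the expectation of $\Psi(w_k,v_k)$ by at most $\rho$. Condition on everything before outer iteration $k$. Write $h=f_T$ and $c=1-1/(2m)$. All expectations below are finite, because the index draws have finitely many outcomes and~\eqref{eq:acc} bounds each step.

Fix $t$ and let $\xi_t=g_t-\nabla f(x_t)$. Since $y_{t+1}-x_t=\eta(z_{t+1}-z_t)$, Lemma~\ref{lem:norm} gives
\[
\B_f(y_{t+1},x_t)\leq\frac{\chi\eta^2}{2}\norm{z_{t+1}-z_t}^2\leq\frac14\B_h(z_{t+1},z_t).
\]
Expanding the left side and then applying Lemma~\ref{lem:step}, we obtain
\begin{align*}
f(y_{t+1})&\leq f(x_t)+\eta g_t^\top(w_*-z_t)+\eta g_t^\top(z_{t+1}-w_*)-\eta\xi_t^\top(z_{t+1}-z_t)+\tfrac14\B_h(z_{t+1},z_t)\\
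&\leq f(x_t)+\eta g_t^\top(w_*-z_t)+\B_h(w_*,z_t)-c\,\B_h(w_*,z_{t+1})\\
&\qquad+\Big\{-\eta\xi_t^\top(z_{t+1}-z_t)-\tfrac12\B_h(z_{t+1},z_t)\Big\}.
\end{align*}
Let $\mathbb E_t$ denote expectation given $T$ and everything else that precedes the draw of $S_t$. Then $\mathbb E_t[g_t]=\nabla f(x_t)$. By Lemma~\ref{lem:noise} and the condition on $p$, the term in braces has conditional expectation at most $p\,\B_f(u_t,x_t)$. Therefore
\begin{equation}\label{eq:one}
\mathbb E_t\big[f(y_{t+1})+c\,\B_h(w_*,z_{t+1})\big]\leq f(x_t)+\eta\nabla f(x_t)^\top(w_*-z_t)+\B_h(w_*,z_t)+p\,\B_f(u_t,x_t).
\end{equation}

The first two terms on the right are the value of the affine function $f(\cdot)-\B_f(\cdot,x_t)$ at the point
\[
x_t+\eta(w_*-z_t)=\eta w_*+pu_t+(1-\eta-p)y_t .
\]
This is a convex combination, because $\eta,p\leq1/2$. Dropping the nonpositive multiple of $\B_f(y_t,x_t)$, we see that those two terms sum to at most
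\[
\eta\big(f(w_*)-\B_f(w_*,x_t)\big)+p\big(f(u_t)-\B_f(u_t,x_t)\big)+(1-\eta-p)f(y_t).
\]
Insert this in~\eqref{eq:one}, subtract $f(w_*)$, and add the identity
\[
\mathbb E_t[\df(u_{t+1})]=(1-p)\df(u_t)+p\,\df(y_t).
\]
With $W_t\eqdef\df(y_t)+\df(u_t)+\B_h(w_*,z_t)$, whose three terms are nonnegative, the result implies
\begin{equation}\label{eq:rec}
c\,\mathbb E_t[W_{t+1}]+\eta\,\Psi(y_t,x_t)\leq W_t .
\end{equation}

Multiply~\eqref{eq:rec} by $c^t$, take expectations, and sum over $t=0,\dots,m-1$. Since $c^t\geq1-t/(2m)\geq1/2$, the last line of Algorithm~\ref{alg:main} gives
\[
\E{\Psi(w_{k+1},v_{k+1})}=\frac1m\sum_{t=0}^{m-1}\E{\Psi(y_t,x_t)}\leq\frac2{\eta m}\,\E{W_0}.
\]
The subsample $T$ is independent of $v_k$, and $\B_h$ is linear in $h$. Hence~\eqref{eq:unbiased} yields
\[
\E{W_0}=2\df(w_k)+\B_f(w_*,v_k)\leq2\Psi(w_k,v_k).
\]
This proves the contraction, and so $\E{\df(w_k)}\leq\rho^k\Psi(w_0,w_0)$. Finally, Lemma~\ref{lem:norm} and $\B_f(w_0,w_*)=\df(w_0)$ give
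\[
\Psi(w_0,w_0)=\nabla f(w_0)^\top(w_0-w_*)\leq\sqrt{2\chi\,\df(w_0)}\,\sqrt{2\df(w_0)}=2\sqrt\chi\,\df(w_0).\qedhere
\]
\end{proof}

By an \emph{evaluation} we mean one value and gradient, or one Hessian-vector product, of a single component.

\begin{corollary}\label{cor:cost}
Let $0<\epsilon<1$ and use the parameters~\eqref{eq:params}. Then $\E{\df(w_k)}\leq\epsilon\,\df(w_0)$ for $k=\lceil\log_2(2\sqrt\chi/\epsilon)\rceil$. An outer iteration takes $O(n+\sqrt{n\chi}+\tau N)$ evaluations in expectation, where $N$ is as follows.
\begin{center}
\begin{tabular}{|l|l|l|}
\hline
Metric & Secant step & $N$\\
\hline
sweep & (a) & $d+\omega\sqrt\chi\,\log(2\chi)$\\
sweep & (b) & $d\sqrt\chi\,\log(2d\chi)$\\
any sketches, any $M$ & (a) & $Mq+\omega\sqrt{\chi\kappa}\,\log(2\chi)$\\
$M=0$ & (a) & $\sqrt{\chi\kappa}\,\log(2\chi)$\\
none & (c) & $\sqrt\chi$, plus $m$ proximal calls\\
\hline
\end{tabular}
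\end{center}
\end{corollary}

\begin{proof}
The first claim follows from Theorem~\ref{thm:main}. The estimates $g_t$ and the full gradients cost $n+m(2s+pn)=O(n+\sqrt{n\chi})$ evaluations in expectation. The metric costs at most $Mq$ Hessian-vector products of $f_T$, and exactly $d$ for a sweep.

It remains to count the $m$ secant steps. We have $\omega^{-1}G\preceq\nabla^2f_T(x)\preceq\omega G$ for all $x$. By Lemma~\ref{lem:metric}, we may take $(\mu,\nu)=(1/\omega,\omega)$ after a sweep, and $(\mu,\nu)=(1/(\omega\kappa),\omega)$ for arbitrary sketches. For $M=0$, Assumption~\ref{ass} allows $(\mu,\nu)=(1/\kappa,1)$. Now apply the bounds of Section~\ref{sec:step}, using $\omega\leq\chi$ and $\log(1/\zeta)=O(\log(2\chi))$.
\end{proof}

For $\tau=1$, the better of the first two rows gives~\eqref{eq:total}. Neither row involves $\kappa$, even inside a logarithm. For quadratic components, the first row gives~\eqref{eq:clean} for all $n\geq d$, because the first iterate in (a) is then exact.

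\section{Examples}

\subsection{Linear Models}

Let $f_i(x)=\ell_i(a_i^\top x)+\frac\lambda2\norm{x}_2^2$ with $0<\alpha\leq\ell_i''\leq\beta$. Draw $T$ uniformly from a partition of the data into blocks of size $\tau$, and suppose that each matrix $\Sigma_T=\frac1\tau\sum_{i\in T}a_ia_i^\top$ is invertible. From $a_ia_i^\top\preceq(a_i^\top\Sigma_T^{-1}a_i)\Sigma_T$ we get
\[
\chi\leq\frac\beta\alpha\max_{i,T}\,a_i^\top\Sigma_T^{-1}a_i,\qquad\omega\leq\frac\beta\alpha .
\]
These bounds do not depend on $\lambda$ and are unchanged by invertible linear maps of the features. In contrast, $\kappa$ can be arbitrarily large.

\subsection{Fixed Preconditioners}

The next two proofs use one construction. Let $A(\cdot)$ be a smooth path of symmetric matrices that is constant near $-\infty$ and near $+\infty$. For $\theta>0$, set
\begin{equation}\label{eq:interp}
F_\theta(x)=\tfrac12x^\top A(\theta\log\norm{x}_2)\,x,\qquad F_\theta(0)=0 .
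\end{equation}
This function is quadratic near the origin, so it is smooth. The first and second derivatives of $\log\norm{x}_2$ are $O(\norm{x}_2^{-1})$ and $O(\norm{x}_2^{-2})$. Hence, as $\theta\to0$,
\[
\nabla^2F_\theta(x)=A(\theta\log\norm{x}_2)+O(\theta)\qquad\text{uniformly in }x\neq0 .
\]

\begin{proposition}\label{prop:gap}
For all $n,d\geq1$ and $a\geq d$, there is a problem satisfying Assumption~\ref{ass} with $a\leq\chi\leq4a$ and the following property. If $P\succ0$, $\lambda'>0$ and $\lambda'P\preceq\nabla^2f(x)\preceq\Lambda'P$ for all $x$, then $\Lambda'/\lambda'\geq da$. In particular, $\kappa_*\geq d\chi/4$.
\end{proposition}

\begin{proof}
For the coordinate vectors $e_j$ and for $b\in\{\pm d^{-1/2}\}^d$, define
\[
Q_j=I+d\,e_je_j^\top,\qquad R_b=\frac da\big(I+(d-1)bb^\top\big)^{-1}.
\]
We have $I\preceq Q_j\preceq(1+d)I$ and $a^{-1}I\preceq R_b\preceq I$. Also,
\[
a\leq\lambda_{\max}(R_b^{-1}Q_j)\leq\norm{R_b^{-1}}_2+d\,e_j^\top R_b^{-1}e_j\leq3a .
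\]
So $X\preceq3aX'$ for any two matrices $X,X'$ of this finite family, and hence for any two matrices in its convex hull.

Choose a path $A(\cdot)$ in that hull which rests on each member of the family for an interval. Let every $f_i$ equal $F_\theta$. Then each member is a Hessian of $f$, which gives $\chi\geq a$. For small $\theta$, every Hessian lies between $0.9$ and $1.1$ times a matrix on the path. So Assumption~\ref{ass} holds and $\chi\leq4a$.

From $d\,e_je_j^\top\preceq Q_j\preceq\Lambda'P$ we get $d\,e_j^\top P^{-1}e_j\leq\Lambda'$. Averaging over $j$ gives $\operatorname{tr}P^{-1}\leq\Lambda'$. From $\lambda'P\preceq R_b$ we get $b^\top P^{-1}b\geq\lambda'\,b^\top R_b^{-1}b=\lambda'a$. Averaging over $b$ gives $\operatorname{tr}P^{-1}\geq\lambda'da$.\end{proof}

Take $a\geq n\geq d^2\log^2(8da)$. Then the last row of Table~\ref{tab:rates} is smaller than the row above it by a factor of order $\sqrt d$. This is a comparison of guarantees, not a lower bound on the running time of Katyusha on this instance.

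\subsection{The Uncorrected Method}

\begin{proposition}\label{prop:old}
Let $\kappa\geq8$, $\eta>0$ and $m,k\geq1$. There is a problem with $d=1$ satisfying Assumption~\ref{ass} with $\lambda=1$ and $\Lambda=\kappa$ on which Algorithm~1 of~\cite{GGR}, started at $w_0=1$, gives
\[
\df(w_k)\geq(1-32/\kappa^2)^{2mk}\,\df(w_0).
\]
This holds for all sample sizes, all sketches and every memory $M\geq1$.
\end{proposition}

\begin{proof}
Set $(\alpha,\beta)=(\kappa/2,2)$ if $\eta\geq8/\kappa$, and $(\alpha,\beta)=(2,\kappa/2)$ otherwise. In both cases, $r=1-\eta\alpha/\beta$ satisfies $|r|\geq1-32/\kappa^2>0$. Let $X$ be the finite set $\{r^j:0\leq j\leq mk\}$.

Apply~\eqref{eq:interp} to a scalar path going monotonically from $\beta-\alpha$ to $0$. Then $F_\theta$ has compact support. Let every component equal
\[
f(x)=\frac\alpha2x^2+\sum_{y\in X}\sigma^2F_\theta\big((x-y)/\sigma\big),
\]
where $\sigma>0$ is so small that the terms of the sum have disjoint supports that avoid $0$. For small $\theta$ we have $1\leq f''\leq\kappa$. Also $w_*=0$, and at each $y\in X$,
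\[
\df(y)=\alpha y^2/2,\qquad f'(y)=\alpha y,\qquad f''(y)=\beta .
\]
Since the components coincide, $g_t=f'(x_t)$. In dimension one, the block BFGS update gives $H_t=1/f''(x_t)$. Each step~\eqref{eq:old} therefore multiplies the iterate by $r$, and $w_k=r^j$ for some $j\leq mk$. Thus $\df(w_k)=r^{2j}\df(w_0)$, and the claim follows.
\end{proof}

In this example $\kappa/4\leq\chi\leq\kappa$. So the uncorrected method needs $\Omega(\chi^2)$ inner iterations per halving, where Theorem~\ref{thm:main} needs $O(\sqrt\chi)$.

\section{Extensions}

The proof of Theorem~\ref{thm:main} uses only~\eqref{eq:unbiased} and the inequalities of Lemma~\ref{lem:norm}. The theorem therefore holds without second derivatives, provided that in some norm the components are convex and $\chi$-smooth and the functions $f_T$ are $1$-strongly convex.

Several limitations remain.
\begin{itemize}
\item We count evaluations, not arithmetic operations, and we report no experiments. A sweep stores $O(d^2)$ numbers, and with limited memory our bound on the correction cost still involves $\sqrt\kappa$.
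\item If both $d$ and $\omega$ exceed $\sqrt n$, the corrections may dominate the cost. We do not know whether this can be avoided.
\item The denominator of~\eqref{eq:chi} involves $f_T$, whereas first-order methods need only the strong convexity of $f$. When $f$ is much more strongly convex than its components, a larger $\tau$ is needed to benefit from this.
\item The infimum in~\eqref{eq:chi} is global. For losses whose curvature vanishes at infinity, such as the logistic loss, $\chi$ can be as large as $\kappa$. A version restricted to a level set of $f$ would be a natural next step.
\end{itemize}

\section{Proof of Lemma~\ref{lem:metric}}\label{sec:p1}

Put $\widehat H_j=G^{1/2}H_jG^{1/2}$ and $\Pi_j=G^{1/2}D_j\Delta_jD_j^\top G^{1/2}$. The matrix $\Pi_j$ is an orthogonal projector, and~\eqref{eq:bfgs} reads
\[
\widehat H_j=(I-\Pi_j)\widehat H_{j-1}(I-\Pi_j)+\Pi_j .
\]
The bounds $\kappa^{-1}I\preceq\widehat H_j\preceq I$ hold for $j=0$, and this recursion preserves them. It also preserves positive definiteness for any $H_0\succ0$.

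Now consider a sweep. Since $V_jL_{j-1}I_{:C_j}=V_jD_j=0$, induction on~\eqref{eq:sweep} gives $L_jL_j^\top=H_j$. So each $L_j$ is invertible and each $D_j$ has full column rank.

Write $C=C_j$, $A=L_{j-1}^\top GL_{j-1}$ and $A^+=L_j^\top GL_j$. The identities $V_j^\top GD_j=0$ and $V_j^\top GV_j=G-Y_j\Delta_jY_j^\top$ give
\[
A^+=A-A_{:C}A_{CC}^{-1}A_{C:}+I_{:C}I_{C:}.
\]
If $i\in C$, then $A^+e_i=e_i$. If $i\notin C$ and $Ae_i=e_i$, then $A_{C:}e_i=0$, and again $A^+e_i=e_i$. The sets $C_j$ cover $[d]$, so $L_M^\top GL_M=I$. Hence $H_M=G^{-1}$. \qed

\section{Proof of Lemma~\ref{lem:norm}}\label{sec:p2}

Define
\[
\norm{e}\eqdef\chi^{-1/2}\sup_{i,x}\big(e^\top\nabla^2f_i(x)e\big)^{1/2}.
\]
This is a supremum of norms and is finite by Assumption~\ref{ass}, so it is a norm. By construction and by~\eqref{eq:chi},
\[
e^\top\nabla^2f_i(x)e\leq\chi\norm{e}^2,\qquad e^\top\nabla^2f_T(x)e\geq\norm{e}^2 .
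\]
The first inequality passes to averages of components, and the second passes to $f$ by~\eqref{eq:unbiased}. Taylor's theorem on the segment from $y$ to $x$ gives~\eqref{eq:lower} and the right inequality in~\eqref{eq:upper}.

For the left inequality, convexity gives, for every $e$,
\begin{align*}
0\leq\B_h(x+e,y)&=\B_h(x,y)+(\nabla h(x)-\nabla h(y))^\top e+\B_h(x+e,x)\\
&\leq\B_h(x,y)+(\nabla h(x)-\nabla h(y))^\top e+\frac\chi2\norm{e}^2 .
\end{align*}
Minimizing over $e$ completes the proof. \qed

\section{Proof of Lemma~\ref{lem:noise}}\label{sec:p3}

We add the samples one at a time and use the smoothness of the conjugate of a strongly convex function. This is a standard device; see, for example,~\cite{KST}.

For $a\in\R^d$, let
\[
\psi(a)=\max_{z'}\big\{a^\top(z'-z)-\B_h(z',z)\big\}.
\]
Then $\psi(0)=0$, and the maximizer $z_a$ satisfies $\nabla h(z_a)=\nabla h(z)+a$. It follows that
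\[
a^\top(z'-z)-\B_h(z',z)=\psi(a)-\B_h(z',z_a)\qquad\text{for all }z'.
\]
By~\eqref{eq:lower}, for every $b\in\R^d$,
\begin{align}
\psi(a+b)&=\psi(a)+b^\top(z_a-z)+\max_{z'}\big\{b^\top(z'-z_a)-\B_h(z',z_a)\big\}\nonumber\\
&\leq\psi(a)+b^\top(z_a-z)+\tfrac12\norm{b}_*^2 .\label{eq:psi}
\end{align}

Let $S=(i_1,\dots,i_s)$ and $c_j=\nabla f_{i_j}(x)-\nabla f_{i_j}(u)$. The vectors $b_j=-\frac{2\eta}{s}(c_j-\E{c_j})$ are independent, have mean zero, and sum to $-2\eta\xi$. The triangle inequality, Jensen's inequality and~\eqref{eq:upper} give
\[
\E{\norm{b_j}_*^2}\leq\frac{4\eta^2}{s^2}\cdot4\,\E{\norm{c_j}_*^2}\leq\frac{32\eta^2\chi}{s^2}\,\B_f(u,x).
\]
Apply~\eqref{eq:psi} with $a=b_1+\dots+b_{j-1}$ and $b=b_j$. The linear term has mean zero by independence. Summing over $j$ yields
\[
\E{\psi(-2\eta\xi)}\leq\frac{16\eta^2\chi}{s}\,\B_f(u,x).
\]
The supremum in the lemma equals $\frac12\psi(-2\eta\xi)$, so the claim follows. \qed

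\section{Proof of Lemma~\ref{lem:step}}\label{sec:p4}

Let $\bar z$ minimize $\phi$, so that $\nabla h(\bar z)=\nabla h(z)-\eta g$ and $\phi(x)-\min\phi=\B_h(x,\bar z)$. By~\eqref{eq:acc} and Lemma~\ref{lem:norm},
\begin{align*}
\B_h(z^+,\bar z)\leq\frac{\zeta\chi}{2}\norm{z-\bar z}^2
&\leq\zeta\chi\big(\norm{z^+-z}^2+\norm{z^+-\bar z}^2\big)\\
&\leq2\zeta\chi\big(\B_h(z^+,z)+\B_h(z^+,\bar z)\big).
\end{align*}
Since $2\zeta\chi\leq1/2$, this implies $\B_h(z^+,\bar z)\leq4\zeta\chi\,\B_h(z^+,z)$.

Let $r=\nabla h(z^+)-\nabla h(\bar z)$. By~\eqref{eq:upper}, $\norm{r}_*^2\leq8\zeta\chi^2\B_h(z^+,z)$. Using~\eqref{eq:lower} and then the inequality of arithmetic and geometric means, we get
\begin{equation}\label{eq:res}
r^\top(z^+-w_*)\leq4\chi\sqrt{\zeta\,\B_h(z^+,z)\,\B_h(w_*,z^+)}\leq\frac14\B_h(z^+,z)+16\zeta\chi^2\,\B_h(w_*,z^+).
\end{equation}
Finally, $\eta g=\nabla h(z)-\nabla h(z^+)+r$, so expanding the definition of $\B_h$ gives
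\[
\eta g^\top(z^+-w_*)=\B_h(w_*,z)-\B_h(w_*,z^+)-\B_h(z^+,z)+r^\top(z^+-w_*).
\]
Combining this with~\eqref{eq:res} and $16\zeta\chi^2\leq1/(2m)$ proves the lemma. \qed

\end{document}
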